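\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\dist}{\operatorname{dist}}

\title{The sample complexity of Boolean functions with sparse spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to factors logarithmic in $k$, how many examples it takes to learn a Boolean function of $n$ variables with at most $k$ nonzero Fourier coefficients.
We first show that this class has VC dimension $\tilde\Theta(k+n\sqrt{k})$, and we estimate the number of its members in a Hamming ball of any radius.
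Next, we prove that learning to error $\eps\geq1/k$ under the uniform distribution takes $\tilde\Theta(k+n\sqrt{k/\eps})$ examples.
Thus the $nk$ examples used by compressed sensing are necessary for exact recovery, but can be nearly $\sqrt{k}$ times too many for prediction.
As an application, we test Fourier sparsity in Hamming distance with $\tilde O(k)+O(1/\eps)$ nonadaptive queries and one-sided error, where the best earlier bound known to us is $\tilde O(k^4)$.
We close with some questions that remain open.
\end{abstract}

\section{Introduction}

Many algorithms in learning theory work by searching for a short Fourier expansion~\cite{LMN,KM}.
The basic class for this approach consists of the Boolean functions of $n$ variables with at most $k$ nonzero Fourier coefficients.
It contains every function of $\log_2k$ parities, as well as every decision tree of depth $\frac12\log_2k$, even one that branches on parities.
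Haviv and Regev~\cite{HR} bounded the number of such functions in a Hamming ball, and deduced that $O(nk\log k)$ uniform examples identify any one of them.
They also showed that $\Omega(k(n-\log_2k))$ examples are needed, and a theorem of Cand\`es and Plan~\cite{CP} in compressed sensing lowers the upper bound to $O(nk)$.
For uniform quantum examples, the dependence on $n$ disappears~\cite{ACLPW}, and a nearly optimal bound was recently obtained by Ye~\cite{Ye}.
All of these results concern exact recovery.
To our knowledge, the number of classical examples needed to predict with small error has not been determined, and neither has the VC dimension of the class.

A related task is to decide whether a function is sparse before trying to learn it.
Gopalan, O'Donnell, Servedio, Shpilka and Wimmer~\cite{GOSSW} showed that, for a fixed distance parameter, this takes between $\Omega(\sqrt{k})$ and $\tilde O(k^{14})$ queries, regardless of $n$.
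Ghosh, Maitra and Roy~\cite{GMR} reduced the upper bound to $\tilde O(k^4)$.
(They also state a lower bound of $\Omega(k)$, which we have not verified and do not use.)
A nearly linear number of queries is known to suffice if one instead measures Euclidean distance to the real-valued sparse functions~\cite{YZ}.
That is a different problem, since the nearest such function need not be Boolean.

The figure $nk$ has a simple explanation: there are $k$ frequencies to find, and each takes $n$ bits to write down.
However, the frequencies of a Boolean function are far from arbitrary, and Sanyal~\cite{Sanyal} proved that they span a space of dimension $O(\sqrt{k}\log k)$.
Writing down a basis of this space, and then the coordinates of each frequency, takes $O((n\sqrt{k}+k^{3/2})\log k)$ bits.
This is no improvement on $nk$ when $n\leq\sqrt{k}$.
Our main observation is that the coordinates need not be written down at all.
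They can be recovered from the restriction of the function to a random subspace of dimension $O(\log k)$, since the short additive relations visible there already force the function to be Boolean.
The same reasoning applies to the difference of two nearby functions, with a dimension that shrinks like the square root of their distance.

The next section fixes notation and states the results we borrow.
Section~3 bounds the dimension of the spectrum of a difference, and Section~4 uses this to count sparse functions and to show that the VC dimension is $\tilde\Theta(k+n\sqrt{k})$.
In Section~5, we prove that the sample complexity of learning to error $\eps\geq1/k$ from uniform examples is $\tilde\Theta(k+n\sqrt{k/\eps})$.
Section~6 turns this into a sparsity test with $\tilde O(k)+O(1/\eps)$ queries, and Section~7 describes what is left to do.
All of our bounds concern examples and queries rather than running time.

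\section{Background}

Every function $h\colon\F^n\rightarrow\mathbb{R}$ has a Fourier expansion
\[
h=\sum_{\alpha\in\F^n}\hat{h}(\alpha)\chi_\alpha,
\qquad
\chi_\alpha(x):=(-1)^{\alpha\cdot x},
\qquad
\hat{h}(\alpha):=\langle h,\chi_\alpha\rangle,
\]
where $\langle g,h\rangle:=\E\, g(x)h(x)$ for uniformly random $x$.
The \textbf{spectrum} of $h$ is the set $\spec(h):=\{\alpha:\hat{h}(\alpha)\neq0\}$.
We say $h$ is \textbf{$K$-sparse} if $|\spec(h)|\leq K$, and the \textbf{Fourier dimension} $\dim(h)$ is the dimension of the span of $\spec(h)$.
The \textbf{density} of $h$ is $\Pr(h(x)\neq0)$.
If $h$ is $K$-sparse with density $\delta$, then $\|h\|_\infty\leq\sum_\alpha|\hat{h}(\alpha)|\leq K\delta\|h\|_\infty$, which gives the familiar uncertainty principle
\begin{equation}
\label{eq.uncertainty}
\delta\geq1/K\qquad\text{unless }h=0.
\end{equation}

Given a subspace $V$ of frequencies, averaging $h$ over the cosets of $V^\perp$ retains precisely the terms with $\alpha\in V$.
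Given a linear map $\pi\colon\F^n\rightarrow\F^t$, we define $h^\pi\colon\F^t\rightarrow\mathbb{R}$ by
\[
h^\pi(y):=h(\pi^\top y)=\sum_\alpha\hat{h}(\alpha)\chi_{\pi\alpha}(y).
\]
Neither this operation nor restriction to an affine subspace can increase the size of the spectrum.

\begin{definition}
Let $\B_{n,k}$ denote the class of $k$-sparse functions $f\colon\F^n\rightarrow\{\pm1\}$.
We call a function \textbf{ternary} if its values lie in $\{0,\pm1\}$, and we let $\T_{n,K}(\delta)$ denote the class of $K$-sparse ternary functions on $\F^n$ of density at most $\delta$.
\end{definition}

Write $\dist(f,g):=\Pr(f(x)\neq g(x))$.
Ternary functions matter to us because
\begin{equation}
\label{eq.difference}
f,g\in\B_{n,k},\quad\dist(f,g)\leq\delta
\qquad\Longrightarrow\qquad
\tfrac12(g-f)\in\T_{n,2k}(\delta).
\end{equation}
In particular, distinct members of $\B_{n,k}$ are at distance at least $1/(2k)$ by \eqref{eq.uncertainty}.
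By Parseval's identity, the density of a ternary function $h$ equals $\sum_\alpha\hat{h}(\alpha)^2$.

Throughout, logarithms are base $2$, implied constants are absolute, and $C$ denotes a sufficiently large absolute constant.
A tilde hides powers of $\log k$, and never any function of $n$.
To avoid small cases, we assume $K\geq2$ and $2^{10}\leq k\leq2^n$.
We use three results from the literature without proof:

\begin{theorem}
\label{thm.known}
The following hold.
\begin{itemize}
\item[(a)]
(Sanyal~\cite{Sanyal})
Every $f\in\B_{n,k}$ satisfies $\dim(f)=O(\sqrt{k}\log k)$.
\item[(b)]
(Mixon and Peterson~\cite{MP}, proof of Theorem~4)
At most $\binom{2^{n+1}}{k}^2$ Boolean functions on $\F^n$ are signs of real $k$-sparse functions.
In particular, $\log|\B_{n,k}|\leq2(n+1)k$.
\item[(c)]
(Cand\`es and Plan~\cite{CP}, Theorem~1.1 for the characters of $\F^n$)
Fix a $k$-sparse function $f$ and draw $\lceil Cnk\rceil$ independent uniform points.
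With probability at least $9/10$, $f$ is the unique minimizer of $\sum_\alpha|\hat{g}(\alpha)|$ over all real functions $g$ that agree with $f$ on these points.
\end{itemize}
\end{theorem}

\section{Bounding the Fourier dimension}

In view of \eqref{eq.difference}, we want a version of Theorem~\ref{thm.known}(a) for ternary functions that improves as the density decreases.
For functions with values in $\{0,1\}$, Chakraborty et al.~\cite{CMMMPS} obtained the bound $O(\sqrt{\delta K}\log K)$ by refining Sanyal's argument.
We cannot apply their result to $h^2$, as squaring may square the sparsity.
Instead, we follow their proof, which needs an affine subspace of small codimension on which the function is constant.
The following greedy construction of such a subspace is in the spirit of Tsang et al.~\cite{TWXZ}.

\begin{proposition}
\label{prop.constant}
Let $h$ be a nonconstant $K$-sparse ternary function, and put $A:=\sum_{\alpha\neq0}|\hat{h}(\alpha)|$.
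Then $h$ is constant on an affine subspace of codimension $O(A\log K)$.
\end{proposition}

\begin{proof}
We have $A\geq1/2$ since $1\leq\max h-\min h\leq2A$, and $A\leq\sqrt{K}$ by Cauchy--Schwarz.
After negating $h$ if necessary, its mean is nonnegative.
We repeatedly restrict to affine hyperplanes so as to increase the mean.
Restriction does not increase the sum of the magnitudes of the nonconstant coefficients.

Suppose the current restriction $g$ is nonconstant, with mean $\mu\geq0$ and variance $v$.
Since $v=\sum_{\alpha\neq0}\hat{g}(\alpha)^2$, some $\alpha\neq0$ has $|\hat{g}(\alpha)|\geq v/A$.
Restricting to the hyperplane on which $\hat{g}(\alpha)\chi_\alpha>0$ therefore increases the mean by at least $v/A$.
By \eqref{eq.uncertainty}, $g$ differs from any given constant with probability at least $1/(K+1)\geq1/(2K)$.
Applying this to an integer nearest to $\mu$ and to the constant $1$, and also using $g^2\geq g$, we get
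\[
v\geq\frac{1}{8K},
\qquad
1-\mu\geq\frac{1}{2K},
\qquad
v\geq\mu(1-\mu).
\]
By the first inequality, the mean is at least $1/(8K^{3/2})$ after one step.
By the third, each step multiplies $\mu$ by at least $1+1/(2A)$ while $\mu\leq1/2$, and multiplies $1-\mu$ by at most $1-1/(2A)$ afterwards.
By the second, the restriction must become constant within $O(A\log K)$ steps.
\end{proof}

\begin{theorem}
\label{thm.dimension}
Every $h\in\T_{n,K}(\delta)$ satisfies $\dim(h)=O(\sqrt{\delta K}\log^2K)$.
\end{theorem}

\begin{proof}
For a subspace $V\subseteq\F^n$, let $\ell(V)$ denote the number of cosets of $V$, other than $V$ itself, that meet $\spec(h)$.
We enlarge $V$, starting from $\{0\}$, until $\ell(V)=0$.

Suppose $\ell:=\ell(V)>0$.
Grouping frequencies by coset, write
\[
h=P_0+\sum_{i=1}^\ell\chi_{\beta_i}P_i,
\]
where each $P_i$ has spectrum in $V$, and where the sizes $K_i:=|\spec(P_i)|$ for $i\geq1$ are positive with sum at most $K$.
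For each $x$, define $h_x(y):=h(x+y)$ on $V^\perp$.
The nonconstant part of $h_x$ has coefficients $\chi_{\beta_i}(x)P_i(x)$.
Let $s(x)$ count the nonzero ones, and let $d(x)$ denote the density of $h_x$.
Then \eqref{eq.uncertainty} and Cauchy--Schwarz give
\[
\E\,s(x)\geq\sum_{i=1}^\ell\frac{1}{K_i}\geq\frac{\ell^2}{K},
\qquad\text{whereas}\qquad
\E\,d(x)\leq\delta.
\]
Hence some $x$ has $s:=s(x)>0$ and $d(x)\leq s\delta K/\ell^2$.
The magnitudes of the nonconstant coefficients of this $h_x$ sum to at most $\sqrt{s\,d(x)}\leq s\sqrt{\delta K}/\ell$.
By Proposition~\ref{prop.constant}, there is a subspace $V'\supseteq V$ with
\[
\dim V'-\dim V\leq C\,\frac{s}{\ell}\sqrt{\delta K}\log K
\]
such that $h_x$ is constant on some coset of $(V')^\perp$ in $V^\perp$.

On this coset, each of the $s$ nonconstant terms of $h_x$ must either become constant or become proportional to another such term.
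That is, each of the $s$ corresponding frequencies $\beta_i$ either lies in $V'$ or is congruent modulo $V'$ to another one of them.
It follows that $\ell':=\ell(V')\leq\ell-s/2$, and so
\[
\dim V'-\dim V
\leq2C\sqrt{\delta K}\log K\cdot\frac{\ell-\ell'}{\ell}
\leq2C\sqrt{\delta K}\log K\sum_{j=\ell'+1}^{\ell}\frac1j.
\]
Since $\ell(\{0\})\leq K$, summing over all enlargements gives the result.
\end{proof}

\section{Counting sparse functions}

We count in two stages.
First we count functions of $O(\log K)$ variables, where a frequency is cheap to describe, and then we count the ways to lift each of these to $n$ variables.
The first stage is the argument of Haviv and Regev~\cite{HR}, which is based on the sampling method of Bruck and Smolensky~\cite{BS}.
We include it in the form we need.

\begin{proposition}
\label{prop.base}
For $t\geq1$ and $\delta\geq1/K$, we have $\log|\T_{t,K}(\delta)|=O(t\delta K\log K)$.
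\end{proposition}

\begin{proof}
Put $A:=\sqrt{\delta K}\geq1$.
Each $h\in\T_{t,K}(\delta)$ satisfies $\sum_\alpha|\hat{h}(\alpha)|\leq A$.
Consider the random function that equals $A\operatorname{sign}(\hat{h}(\alpha))\chi_\alpha$ with probability $|\hat{h}(\alpha)|/A$, and equals $0$ with the remaining probability.
Its expectation is $h$.
By Hoeffding's inequality, the average of $q:=\lceil8A^2\ln(32K)\rceil$ independent copies deviates from $h$ by $1/2$ or more at a given point with probability at most $1/(16K)$.
So for some outcome, rounding this average to the nearest integer recovers $h$ on all but a $1/(16K)$ fraction of points.
Distinct $K$-sparse functions are at distance at least $1/(2K)$, and so no outcome serves two of them.
There are at most $(2^{t+1}+1)^q$ outcomes.
\end{proof}

For the second stage, call a linear map $\pi\colon\F^n\rightarrow\F^t$ \textbf{faithful} for $h$ if $\ker\pi$ contains no nonzero sum of six (not necessarily distinct) members of $\spec(h)$.
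In that case, $\pi$ is injective on $\spec(h)$, and so $h^\pi$ has the same list of nonzero coefficients as $h$.
In the language of additive combinatorics, $\pi$ is a Freiman isomorphism of order $3$ on the spectrum, and the proof below uses the standard notion of a universal Freiman model~\cite[Chapter~5]{TV}.
The point is that this model is again the spectrum of a ternary function, and so the dimension bounds apply to it.

\begin{proposition}
\label{prop.lift}
Let $g$ be a ternary function on $\F^t$.
There exists a ternary function $H$ on a finite vector space over $\F$, with the same density and the same number of nonzero coefficients as $g$, for which the following holds.
For every linear $\pi\colon\F^n\rightarrow\F^t$, there are at most $2^{n\dim(H)}$ functions $h$ such that $\pi$ is faithful for $h$ and $h^\pi=g$.
\end{proposition}

\begin{proof}
Put $S:=\spec(g)$, and let $L$ denote the vector space of maps $\lambda\colon S\rightarrow\F$ such that
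\[
a_1,\ldots,a_6\in S,\quad a_1+\cdots+a_6=0
\qquad\Longrightarrow\qquad
\lambda(a_1)+\cdots+\lambda(a_6)=0.
\]
Define $H\colon L\rightarrow\mathbb{R}$ by
\[
H(\lambda):=\sum_{a\in S}\hat{g}(a)(-1)^{\lambda(a)}.
\]
The evaluation functionals $\lambda\mapsto\lambda(a)$ are distinct, since $L$ contains the restriction to $S$ of every linear functional on $\F^t$.
Thus $H$ has the same nonzero coefficients as $g$.
These functionals vanish simultaneously only at $\lambda=0$, so they span the dual of $L$, and $\dim(H)=\dim L$.

Next, fix $\lambda\in L$.
By the definition of $L$, the rule $\lambda^*(a+b+c):=\lambda(a)+\lambda(b)+\lambda(c)$ is well defined on $S+S+S$.
It extends $\lambda$ because $a=a+a+a$.
Expanding the cube and grouping triples by their sum,
\[
H(\lambda)^3
=\sum_{w\in S+S+S}\widehat{g^3}(w)(-1)^{\lambda^*(w)}
=\sum_{w\in S}\hat{g}(w)(-1)^{\lambda(w)}
=H(\lambda),
\]
where the middle step uses $g^3=g$.
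Hence $H$ is ternary, and it has the same density as $g$ by Parseval's identity.

Finally, suppose $\pi$ is faithful for $h$ and $h^\pi=g$.
Then $\pi$ maps $\spec(h)$ bijectively onto $S$, and the inverse $\sigma\colon S\rightarrow\F^n$ determines $h=\sum_{a\in S}\hat{g}(a)\chi_{\sigma(a)}$.
If $a_1+\cdots+a_6=0$, then $\sigma(a_1)+\cdots+\sigma(a_6)$ lies in $\ker\pi$, and so it vanishes by faithfulness.
Each of the $n$ coordinates of $\sigma$ therefore belongs to $L$, leaving at most $|L|^n$ possibilities.
\end{proof}

We can now prove the estimates that drive the rest of the paper:

\begin{theorem}
\label{thm.count}
For every $\delta>0$,
\begin{align}
\label{eq.total}
\log|\B_{n,k}|&=O\big((k+n\sqrt{k})\log k\big),\\
\label{eq.local}
\log|\T_{n,K}(\delta)|&=O\big((\delta K+n\sqrt{\delta K})\log^2K\big).
\end{align}
Consequently, every function $f\colon\F^n\rightarrow\{\pm1\}$ is within distance $\delta$ of at most
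\begin{equation}
\label{eq.list}
2^{O((\delta k+n\sqrt{\delta k})\log^2k)}
\end{equation}
members of $\B_{n,k}$.
\end{theorem}

\begin{proof}
For \eqref{eq.local}, we may assume $\delta\geq1/K$, since otherwise the class is $\{0\}$.
Put $t:=\lceil6\log K\rceil+1$.
A uniformly random linear map $\F^n\rightarrow\F^t$ fails to be faithful for a given $K$-sparse function with probability at most $K^62^{-t}\leq1/2$.
So some fixed $\pi$ is faithful for at least half of the members of $\T_{n,K}(\delta)$.
For each such member $h$, we have $h^\pi\in\T_{t,K}(\delta)$.
Proposition~\ref{prop.lift} and Theorem~\ref{thm.dimension} then give
\[
\log|\T_{n,K}(\delta)|\leq1+\log|\T_{t,K}(\delta)|+O(n\sqrt{\delta K}\log^2K),
\]
and Proposition~\ref{prop.base} bounds the middle term.

For \eqref{eq.total}, apply the same argument to $\B_{n,k}$ with $K=k$.
Now $H$ has density $1$, meaning it is Boolean.
Thus $\dim(H)=O(\sqrt{k}\log k)$ by Theorem~\ref{thm.known}(a), while $\log|\B_{t,k}|=O(k\log k)$ by Theorem~\ref{thm.known}(b).

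For \eqref{eq.list}, fix a member $g_0$ of $\B_{n,k}$ within distance $\delta$ of $f$, if there is one.
By \eqref{eq.difference}, $g\mapsto\frac12(g-g_0)$ maps the set of all such members injectively into $\T_{n,2k}(2\delta)$.
\end{proof}

For comparison, the exponent in the list-size bound of Haviv and Regev~\cite{HR} is $O(n\delta k\log k)$.
Theirs is the better bound when $\delta k$ or $n/\log k$ is very small, but it exceeds ours by a factor of $\tilde\Theta(\min\{n,\sqrt{\delta k}\})$ in general.

Each of the two terms in Theorem~\ref{thm.count} is accounted for by a standard family of examples.
Put $\ell:=\lfloor\log k\rfloor$.
The first family consists of the \textbf{juntas}, by which we mean all Boolean functions of the first $\ell$ variables.
For the second, pick an integer $b$ with $1\leq b\leq\ell$, put $a:=\lfloor(\ell-b)/2\rfloor$ and $p:=n-a-b$, and split the input as $(u,v,w)\in\F^a\times\F^b\times\F^p$.
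Given a list $M=(M_u)_{u\in\F^a}$ of $b\times p$ matrices, define the \textbf{addressing function}
\[
f_M(u,v,w):=
\begin{cases}
-1&\text{if }v=M_uw,\\
\phantom{-}1&\text{otherwise.}
\end{cases}
\]
The set $f_M^{-1}(-1)$ has measure $2^{-b}$, and it is a disjoint union of $2^a$ affine subspaces of codimension $a+b$.
The indicator of each has $2^{a+b}$ frequencies, including $0$, and so $f_M\in\B_{n,k}$.
If $n\geq2\ell$, then $p\geq n/2$.
Otherwise the juntas will suffice, because for $1/k\leq\delta\leq1/2$,
\begin{equation}
\label{eq.smalln}
n<2\ell
\qquad\Longrightarrow\qquad
n<2\log(1/\delta)+2\log(\delta k)\leq6\sqrt{\delta k}\log(1/\delta).
\end{equation}

\begin{proposition}
\label{prop.tight}
The bounds in Theorem~\ref{thm.count} are nearly attained:
\begin{itemize}
\item[(a)]
The VC dimension of $\B_{n,k}$ is $\Omega(k+n\sqrt{k})$.
\item[(b)]
For $2/k\leq\delta\leq1/2$, there are $2^{\Omega(\delta k+n\sqrt{\delta k})}$ members of $\B_{n,k}$ within distance $\delta$ of the constant function $1$.
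\end{itemize}
\end{proposition}

\begin{proof}
(a)
The juntas shatter $2^\ell>k/2$ points.
The addressing functions with $b=1$ shatter the points $(u,0,e_j)$, where $e_1,\ldots,e_p$ is the standard basis.
There are $2^ap\geq\sqrt{k/8}\,(n-1)/2$ of these.

(b)
At least $\binom{2^\ell}{\lfloor\delta2^\ell\rfloor}\geq(1/\delta)^{\delta k/4}$ juntas lie within distance $\delta$.
By \eqref{eq.smalln}, this is enough when $n<2\ell$.
When $n\geq2\ell$, also consider the addressing functions with $b=\lceil\log(1/\delta)\rceil$.
They all lie within distance $\delta$, and the logarithm of their number is $2^abp\geq\sqrt{\delta k/8}\cdot n/2$.
\end{proof}

The optimal mistake bound in online learning lies between the VC dimension and the logarithm of the size of the class~\cite{Littlestone}.
By \eqref{eq.total} and Proposition~\ref{prop.tight}(a), all three quantities therefore lie between $\Omega(k+n\sqrt{k})$ and $O((k+n\sqrt{k})\log k)$.
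By the usual VC characterization~\cite{Hanneke}, distribution-free learning of $\B_{n,k}$ to a small error $\eps$ with constant confidence takes $\tilde\Theta((k+n\sqrt{k})/\eps)$ examples.

\section{Learning from uniform examples}

Under the uniform distribution, the dependence on $\eps$ is much milder.
This section solves the following problem, up to logarithmic factors:

\begin{problem}
\label{prob.learn}
Determine the least number $m(n,k,\eps)$ of independent uniform examples $(x,f(x))$ from which some algorithm, for every $f\in\B_{n,k}$, produces with probability at least $2/3$ a Boolean function within distance $\eps$ of $f$.
\end{problem}

Our learner simply returns any member of $\B_{n,k}$ that fits the data.
We analyze it without assuming that the labels come from a sparse function, as this will be useful in the next section.
For any $\eta\geq0$, we write $\bar\eta:=\max\{\eta,1/k\}$.

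\begin{proposition}
\label{prop.occam}
Fix any $f\colon\F^n\rightarrow\{\pm1\}$ and $0<\eta\leq1$, and draw
\[
m\geq C\big(k+n\sqrt{k/\bar\eta}\big)\log^2k+C/\eta
\]
independent uniform points.
With probability at least $9/10$, no $g\in\B_{n,k}$ with $\dist(f,g)\geq\eta$ agrees with $f$ on all of them.
\end{proposition}

\begin{proof}
A function at distance at least $\rho$ from $f$ fits the sample with probability at most $e^{-\rho m}$.
At most one member of $\B_{n,k}$ is at distance less than $1/(4k)$ from $f$, and it contributes at most $e^{-\eta m}\leq e^{-C}$ to the failure probability.
For the others, put $\rho_j:=2^j\max\{\eta,1/(4k)\}$ for $j\geq0$, and note that $\rho_j\geq\bar\eta/4$.
By \eqref{eq.list}, the number of members whose distance from $f$ lies in $[\rho_j,2\rho_j)$ is at most
\[
\exp\Big(O\big(\rho_j(k+n\sqrt{k/\rho_j})\log^2k\big)\Big)\leq e^{\rho_jm/2}.
\]
These members contribute at most $\sum_{j\geq0}e^{-\rho_jm/2}\leq\sum_{j\geq0}e^{-2^jC/2}$, and the total is at most $1/10$ for large $C$.
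\end{proof}

\begin{theorem}
\label{thm.learn}
For every $0\leq\eps\leq1/64$,
\begin{align*}
m(n,k,\eps)&=O\Big(\min\Big\{\big(k+n\sqrt{k/\bar\eps}\big)\log^2k,\ nk\Big\}\Big),\\
m(n,k,\eps)&=\Omega\Big(k\log(1/\bar\eps)+n\sqrt{k/\bar\eps}\Big).
\end{align*}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop.occam} with $\eta=\max\{\eps,1/(2k)\}$.
A member of $\B_{n,k}$ at distance less than $1/(2k)$ from the target equals the target, so this gives the first upper bound.
The second is Theorem~\ref{thm.known}(c).

For the first term of the lower bound, let the target be a uniformly random junta, and suppose $m\leq2^{\ell-2}\log(1/\bar\eps)$.
Let $U$ count the settings of the first $\ell$ variables that are missing from the sample.
Then
\[
\E\,U=2^\ell(1-2^{-\ell})^m\geq2^\ell\sqrt{\bar\eps}\geq16.
\]
The events that two given settings are missing are negatively correlated, so $\operatorname{Var}U\leq\E\,U$.
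By Chebyshev's inequality, $U>\frac12\E\,U\geq2\eps2^\ell$ with probability at least $3/4$.
Negating the target on the missing settings preserves its conditional distribution given the data, and moves it a distance $U/2^\ell$.
When this exceeds $2\eps$, no hypothesis is within $\eps$ of both.
The learner therefore fails with probability at least $3/8$, and so $m(n,k,\eps)\geq\frac18k\log(1/\bar\eps)$.

By \eqref{eq.smalln} with $\delta=\bar\eps$, this also gives the second term when $n<2\ell$.
Now suppose $n\geq2\ell$, and let $b$ be the largest integer with $b\leq\ell$ and $\theta:=2^{-b}\geq32\eps$.
Then $b\geq1$, $p\geq n/2\geq10$, and $2^{a+b}\geq\frac{1}{16}\sqrt{k/\bar\eps}$.
Let the target be uniform among the $2^Q$ addressing functions, where $Q:=2^abp$.
If $M_u\neq M'_u$, then $M_uw\neq M'_uw$ for at least half of all $w$, and so
\[
\dist(f_M,f_{M'})\geq\theta\cdot\Pr_u(M_u\neq M'_u).
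\]
Two targets within $\eps$ of the same hypothesis thus differ in at most $2^a/16$ of their matrices.
It follows that a hypothesis is within $\eps$ of at most $2^{2^a+Q/16}$ targets.

By Markov's inequality, a sample of size $m$ has at most $8\theta m$ negative labels with probability at least $7/8$.
The number $\Lambda$ of such label sequences satisfies $\Lambda\theta^{8\theta m}\leq(1+\theta)^m$, and so $\log\Lambda\leq10b\theta m$.
Once the sample points and the learner's coins are fixed, the labels determine the hypothesis.
A successful learner therefore has
\[
\frac23\leq\frac18+\Lambda\cdot2^{2^a+Q/16}\cdot2^{-Q}.
\]
This gives $10b\theta m\geq\frac{15}{16}Q-2^a-1\geq Q/2$, that is, $m\geq p2^{a+b}/20=\Omega(n\sqrt{k/\bar\eps})$.
\end{proof}

For $\eps\leq1/k$, Theorem~\ref{thm.learn} reads $m(n,k,\eps)=\Theta(nk)$, with the upper bound due to Cand\`es and Plan.
For larger $\eps$, the saving is polynomial.
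For example, if $n\approx\sqrt{k}$, then $\tilde O(k)$ examples give $99\%$ accuracy, whereas exact recovery requires $\Omega(k^{3/2})$.

\section{Testing sparsity}

In this section, we may query an arbitrary Boolean function $f$, and we wish to learn about
\[
\dist(f,\B_{n,k}):=\min_{g\in\B_{n,k}}\dist(f,g).
\]
Learning costs only $\tilde O(k)$ examples as long as the number of variables is $\tilde O(\sqrt{\eps k})$.
This suggests learning $f^\pi$ in place of $f$, for a random $\pi$ of about this rank.
Testing by implicit learning goes back to Diakonikolas et al.~\cite{DLMORSW}, and random restrictions were used by Hatami and Lovett~\cite{HL} to estimate distances to affine-invariant properties.
What we need is a quantitative statement that so few variables already preserve the distance to $\B_{n,k}$.

\begin{theorem}
\label{thm.restrict}
Fix $f\colon\F^n\rightarrow\{\pm1\}$ and put $\delta:=\dist(f,\B_{n,k})$.
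Pick $0<\eta\leq1$, $\rho\geq\max\{\delta,\eta,1/k\}$ and an integer
\[
t\geq C\sqrt{\rho k}\,\log^2k\,\log(k/\eta),
\]
and draw a linear map $\pi\colon\F^n\rightarrow\F^t$ uniformly at random.
Then with probability at least $9/10$,
\[
|\dist(f^\pi,\B_{t,k})-\delta|\leq\eta.
\]
\end{theorem}

\begin{proof}
Adding dummy variables to $f$ does not change the distribution of $f^\pi$.
Nor does it change $\delta$, since the dummy variables of an approximator can be fixed at their best values.
So we may assume $n\geq t+6$.
Pick $F\in\B_{n,k}$ with $\dist(f,F)=\delta$, and put
\[
\tau:=\frac{\eta^2}{512k},
\qquad
R:=\spec(F)\cup\{\alpha:|\hat{f}(\alpha)|\geq\tau\},
\qquad
e:=f-\sum_{\alpha\in R}\hat{f}(\alpha)\chi_\alpha.
\]
Then $|R|\leq k+\tau^{-2}$.
By Theorem~\ref{thm.dimension}, there is a positive integer $r=O(\sqrt{\rho k}\log^2k)$ that bounds the Fourier dimension of every member of $\T_{t,2k}(2\rho)$.
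We claim that with probability at least $9/10$, all of the following hold:
\begin{itemize}
\item[(i)]
$\pi$ is onto.
\item[(ii)]
No nonzero sum of at most $r+1$ members of $R$ lies in $\ker\pi$.
\item[(iii)]
$|\dist(f^\pi,F^\pi)-\delta|\leq\eta/4$.
\item[(iv)]
Every Fourier coefficient of $e^\pi$ has magnitude at most $3\sqrt\tau$.
\end{itemize}
Indeed, (i) fails with probability at most $2^{t-n}\leq1/64$, and (ii) with probability at most $(|R|+1)^{r+1}2^{-t}$.
The points $\pi^\top y$ with $y\neq0$ are uniform and pairwise independent, so the deviation in (iii) has mean square at most $2^{-t}$, and (iii) fails with probability at most $16\eta^{-2}2^{-t}$.
For (iv), we use the identity
\[
\sum_a\widehat{e^\pi}(a)^4
=\E_{y_1,y_2,y_3}\,e^\pi(y_1)e^\pi(y_2)e^\pi(y_3)e^\pi(y_1+y_2+y_3).
\]
If $y_1,y_2,y_3$ are linearly independent, then their images under $\pi^\top$ are independent and uniform, and so the product has expectation $\sum_\alpha\hat{e}(\alpha)^4\leq\tau^2$ over $\pi$.
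The remaining triples contribute at most $7\cdot2^{-t}(|R|+1)^4\leq\tau^2$.
By Markov's inequality, (iv) fails with probability at most $2/81$.
For large $C$, these four probabilities sum to less than $1/10$.

Assume (i)--(iv).
By (iii), $\dist(f^\pi,\B_{t,k})\leq\delta+\eta$.
Suppose for contradiction that some $g\in\B_{t,k}$ has $\dist(f^\pi,g)<\delta-\eta$.
Then $h:=\frac12(g-F^\pi)$ belongs to $\T_{t,2k}(2\rho)$, and
\begin{equation}
\label{eq.gain}
\langle h,f^\pi\rangle=\dist(f^\pi,F^\pi)-\dist(f^\pi,g)>3\eta/4.
\end{equation}
We will lift $h$ to a correction of $F$ that brings it closer to $f$.

Let $U$ denote the span of $\spec(h)$, so that $\dim U\leq r$, and put $R_0:=R\cap\pi^{-1}(U)$.
By (ii), $\pi$ is injective on $R$, and it preserves the linear independence of any $r+1$ or fewer members of $R$.
Hence $R_0$ has rank at most $r$, and $\pi$ is injective on its span.
Together with (i), this gives a linear map $\sigma\colon\F^t\rightarrow\F^n$ such that $\pi\sigma$ is the identity and $\sigma\pi\alpha=\alpha$ for every $\alpha\in R_0$.
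Define
\[
H(x):=h(\sigma^\top x)=\sum_{a\in U}\hat{h}(a)\chi_{\sigma a}(x),
\qquad
G:=F+2H.
\]

We first show that $G\in\B_{n,k}$.
Let $P:=\sum_{\alpha\in R_0}\hat{F}(\alpha)\chi_\alpha$.
Since $\spec(F)\subseteq R$, the function $P$ is the average of $F$ over cosets of $(\pi^{-1}(U))^\perp$, and $P^\pi$ is the average of $F^\pi$ over cosets of $U^\perp$.
Also, $P(x)=P^\pi(\sigma^\top x)$ by the choice of $\sigma$.
Suppose $H(x)\neq0$, and put $y:=\sigma^\top x$.
The function $h$ is constant on $y+U^\perp$, and $F^\pi=-h$ wherever $h\neq0$.
Thus $P(x)=P^\pi(y)=-H(x)\in\{\pm1\}$.
An average of signs equals $\pm1$ only if they all agree, so $F(x)=-H(x)$ and $G(x)=H(x)$.
At all other points, $G=F$, and so $G$ is Boolean.
To see that it is $k$-sparse, compare
\[
G=(F-P)+(P+2H)
\qquad\text{with}\qquad
g=(F-P)^\pi+(P^\pi+2h).
\]
The two parts of $g$ have disjoint spectra, lying outside and inside $U$, respectively.
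The spectra of $F-P$ and $(F-P)^\pi$ have equal size because $\pi$ is injective on $R$.
The spectrum of $P+2H=(P^\pi+2h)\circ\sigma^\top$ is no larger than that of $P^\pi+2h$.
Hence $|\spec(G)|\leq|\spec(g)|\leq k$.

It remains to compare correlations.
Take any $a\in U$.
If $a=\pi\alpha$ for some $\alpha\in R$, then $\sigma a=\alpha$ and $\widehat{f^\pi}(a)=\hat{f}(\sigma a)+\widehat{e^\pi}(a)$.
Otherwise, $\widehat{f^\pi}(a)=\widehat{e^\pi}(a)$, while $\pi\sigma a=a$ forces $\sigma a\notin R$, and so $|\hat{f}(\sigma a)|<\tau$.
In both cases, (iv) gives $|\hat{f}(\sigma a)-\widehat{f^\pi}(a)|\leq4\sqrt\tau$.
Therefore
\[
|\langle H,f\rangle-\langle h,f^\pi\rangle|
\leq4\sqrt\tau\sum_a|\hat{h}(a)|
\leq4\sqrt{2k\tau}
=\eta/4.
\]
With \eqref{eq.gain}, this yields $\dist(f,G)=\delta-\langle H,f\rangle<\delta$, contradicting the definition of $\delta$.
\end{proof}

A larger distance calls for more variables, but it is also easier to detect.
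These effects cancel, so that every scale has the same cost:

\begin{theorem}
\label{thm.test}
For every $0<\eps\leq1$, there are algorithms with nonadaptive query access to $f\colon\F^n\rightarrow\{\pm1\}$ that do the following.
\begin{itemize}
\item[(a)]
Using $O(k\log^6k+1/\eps)$ queries, always accept if $f\in\B_{n,k}$, and reject with probability at least $2/3$ if $\dist(f,\B_{n,k})\geq\eps$.
\item[(b)]
Using $O(\eps^{-2}k\log^3k\log(k/\eps))$ queries, estimate $\dist(f,\B_{n,k})$ to within $\eps$ with probability at least $2/3$.
\end{itemize}
\end{theorem}

\begin{proof}
(a)
For $j=0,\ldots,\lceil\log k\rceil$, put $\rho_j:=2^j/k$.
Put $\eta_0:=\frac12\min\{\eps,1/k\}$, and $\eta_j:=\rho_j/4$ for $j\geq1$.
In round $j$, take the least $t_j$ allowed by Theorem~\ref{thm.restrict} for the parameters $\rho_j$ and $\eta_j$, and draw a random linear $\pi\colon\F^n\rightarrow\F^{t_j}$.
Query $f^\pi$ at $m_j$ uniform points, where $m_j$ is the least sample size allowed by Proposition~\ref{prop.occam} for $t_j$ variables and error $\eta_j$.
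Reject if, in some round, no member of $\B_{t_j,k}$ fits the answers.

If $f$ is $k$-sparse, then so is every $f^\pi$, and we accept.
If $\delta:=\dist(f,\B_{n,k})\geq\eps$, consider the least $j$ with $\delta\leq\rho_j$.
Then $\delta\geq2\eta_j$.
By Theorem~\ref{thm.restrict}, the function $f^\pi$ in round $j$ is at distance at least $\eta_j$ from $\B_{t_j,k}$ with probability at least $9/10$.
In that case, we reject with probability at least $9/10$ by Proposition~\ref{prop.occam}.

For $j\geq1$, we have $t_j=O(\sqrt{\rho_jk}\log^3k)$, and so $m_j=O(k\log^5k)$.
Also, $t_0=O(\log^2k\log(k/\eps))$, and so
\[
m_0=O\big(k\log^4k\log(k/\eps)+1/\eps\big)=O(k\log^5k+1/\eps),
\]
as one sees by treating $\eps\geq k^{-4}$ and $\eps<k^{-4}$ separately.
Summing over the rounds gives the claimed bound.

(b)
Apply Theorem~\ref{thm.restrict} with $\rho=1$, $\eta=\eps/2$ and the least allowed $t$.
By \eqref{eq.total}, we have $\log|\B_{t,k}|=O(k\log^3k\log(k/\eps))$.
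By Hoeffding's inequality and a union bound, $O(\eps^{-2}\log|\B_{t,k}|)$ uniform queries to $f^\pi$ estimate its distance to every member of $\B_{t,k}$ to within $\eps/2$, with probability at least $9/10$.
Return the least of these estimates.
\end{proof}

\section{Conclusion and open problems}

We have shown that the VC dimension, the list size and the learning curve of $\B_{n,k}$ are all governed, up to powers of $\log k$, by juntas and addressing functions.
We have not removed those logarithms.
The simplest instance of the remaining gap is the following:

\begin{problem}
Is $\log|\B_{n,k}|=O(k+n\sqrt{k})$?
In particular, are there only $2^{O(k)}$ Boolean functions of $\lceil10\log k\rceil$ variables that are $k$-sparse?
\end{problem}

Similarly, our answer to Problem~\ref{prob.learn} is sharp up to constants for $\eps\leq1/k$, but for larger $\eps$ our bounds can differ by a factor of $\log^2k$.

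\begin{problem}
Is the lower bound in Theorem~\ref{thm.learn} sharp up to a constant factor for every $\eps$?
\end{problem}

Finally, our tester learns a restriction of $f$, and learning requires $\Omega(k)$ examples even for juntas.
A tester need not learn anything, however, and we have not proved a lower bound to match Theorem~\ref{thm.test}(a).

\begin{problem}
For fixed $\eps$, determine up to a constant factor the number of queries needed to test membership in $\B_{n,k}$.
\end{problem}

\begin{thebibliography}{99}

\bibitem{LMN}
N.~Linial, Y.~Mansour, N.~Nisan,
Constant depth circuits, Fourier transform, and learnability,
J.\ ACM 40 (1993) 607--620.

\bibitem{KM}
E.~Kushilevitz, Y.~Mansour,
Learning decision trees using the Fourier spectrum,
SIAM J.\ Comput.\ 22 (1993) 1331--1348.

\bibitem{HR}
I.~Haviv, O.~Regev,
The list-decoding size of Fourier-sparse Boolean functions,
ACM Trans.\ Comput.\ Theory 8(3) (2016).

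\bibitem{CP}
E.~J.~Cand\`es, Y.~Plan,
A probabilistic and RIPless theory of compressed sensing,
IEEE Trans.\ Inform.\ Theory 57 (2011) 7235--7254.

\bibitem{ACLPW}
S.~Arunachalam, S.~Chakraborty, T.~Lee, M.~Paraashar, R.~de~Wolf,
Two new results about quantum exact learning,
Quantum 5 (2021) 587.

\bibitem{Ye}
Z.~Ye,
Nearly optimal quantum sample complexity of learning Fourier-sparse Boolean functions,
arXiv:2610.17648 (2026).

\bibitem{GOSSW}
P.~Gopalan, R.~O'Donnell, R.~A.~Servedio, A.~Shpilka, K.~Wimmer,
Testing Fourier dimensionality and sparsity,
SIAM J.\ Comput.\ 40 (2011) 1075--1100.

\bibitem{GMR}
A.~Ghosh, S.~Maitra, M.~Roy,
Testing Fourier sparsity via implicit sensing,
ICLR (2026).

\bibitem{YZ}
G.~Yaroslavtsev, S.~Zhou,
Fast Fourier sparsity testing,
SOSA (2020).

\bibitem{Sanyal}
S.~Sanyal,
Fourier sparsity and dimension,
Theory Comput.\ 15(11) (2019).

\bibitem{MP}
D.~G.~Mixon, J.~Peterson,
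Learning Boolean functions with concentrated spectra,
arXiv:1507.04319 (2015).

\bibitem{CMMMPS}
S.~Chakraborty, N.~S.~Mande, R.~Mittal, T.~Molli, M.~Paraashar, S.~Sanyal,
Tight Chang's-lemma-type bounds for Boolean functions,
FSTTCS (2021).

\bibitem{TWXZ}
H.~Y.~Tsang, C.~H.~Wong, N.~Xie, S.~Zhang,
Fourier sparsity, spectral norm, and the log-rank conjecture,
FOCS (2013) 658--667.

\bibitem{BS}
J.~Bruck, R.~Smolensky,
Polynomial threshold functions, $AC^0$ functions, and spectral norms,
SIAM J.\ Comput.\ 21 (1992) 33--42.

\bibitem{TV}
T.~Tao, V.~Vu,
Additive Combinatorics,
Cambridge University Press, 2006.

\bibitem{Littlestone}
N.~Littlestone,
Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,
Mach.\ Learn.\ 2 (1988) 285--318.

\bibitem{Hanneke}
S.~Hanneke,
The optimal sample complexity of PAC learning,
J.\ Mach.\ Learn.\ Res.\ 17(38) (2016) 1--15.

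\bibitem{DLMORSW}
I.~Diakonikolas, H.~K.~Lee, K.~Matulef, K.~Onak, R.~Rubinfeld, R.~A.~Servedio, A.~Wan,
Testing for concise representations,
FOCS (2007) 549--558.

\bibitem{HL}
H.~Hatami, S.~Lovett,
Estimating the distance from testable affine-invariant properties,
FOCS (2013) 237--242.

\end{thebibliography}

\end{document}
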